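# Unimodality of Quadratic Forms under t-Distributed Perturbation: An Elementary Proof by Eigenvalue Pairing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Safe approximations of chance constraints based on the Vysochanskii-Petunin inequality need the constrained quantity to be unimodal. He showed that a Hermitian quadratic form in a complex t-distributed vector has this property whenever the matrix of the form annihilates the location vector. That proof rests on Yamazato's theorem for self-decomposable distributions and on the theory of multiplicative strong unimodality. In this paper, the same theorem is proved without either tool. First, neighbouring eigenvalues are paired, and a one-line identity turns the Gaussian part of the form into a sum of independent exponential terms, only one of which has a random coefficient. Then, two derivative computations show that adding the other terms and dividing by the chi-square variable both keep the density unimodal. The proof covers every positive degree of freedom, indefinite forms, and singular or noncircular Gaussian parts.

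**Index Terms**

Chance-constrained programming, quadratic form, t-distribution, unimodality, exponential mixture.

## I. Introduction

Many designs under uncertainty require a random quadratic function to stay below a threshold with high probability. Power control and transceiver design with imperfect channel knowledge are typical cases [1], [2]. The probability is rarely available in closed form, so it is replaced by a bound. When the quadratic function is unimodal, the Vysochanskii-Petunin inequality [3] gives a tighter bound than Markov's inequality.

In [1], He models the uncertainty by a fitted t-distribution. The main theorem there [1, Theorem 3] states that the quadratic form is unimodal whenever its matrix annihilates the location vector. The form is written as a weighted sum of chi-square variables divided by an independent chi-square variable. The numerator is self-decomposable, hence unimodal by Yamazato's theorem [4]. The division is handled by the theorem of Cuculescu and Theodorescu on multiplicative strong unimodality [5]. The difficulty of the result is thus carried by two general theorems.

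The numerator has also been studied separately. For nonnegative weights, its unimodality appears in Székely and Bakirov [6]; see also [7, Theorem 4]. For weights of both signs, it follows from the work of Kwaśnicki [8] on bell-shaped functions, which is the closest to the present approach. Kwaśnicki factors the distribution into a Pólya frequency function and a two-sided exponential mixture. One-sided factorizations of this kind were used earlier by Keilson [9] for passage times and by Simon [10] for stable laws. However, the factorization in [8] is obtained from the representation theory of Nevanlinna-Pick functions, and the division by a chi-square variable still has to be treated.

In this paper, the factorization is obtained directly from the ordering of the eigenvalues. After polar coordinates are applied to each pair of neighbouring eigenvalues, the numerator becomes a sum of exponential variables whose random coefficients are separated by constants. An algebraic identity replaces all but one of the coefficients by those constants. The rest of the proof consists of two sign computations, and no earlier theorem on unimodality is used.

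Section II states the theorem and pairs the eigenvalues. The proof is given in Section III and compared with the existing arguments in Section IV. Section V concludes the paper.

*Notation:* Expectation, transpose and conjugate transpose are written $\mathbb{E}\{\cdot\}$, $(\cdot)^T$ and $(\cdot)^H$. Equality in distribution is written $\overset{d}{=}$, and $\mathbf{1}\{\cdot\}$ is an indicator. The symbols $\xi,\xi_1,\xi_2,\ldots$ denote independent exponential variables with mean one. For real $a$, the characteristic function of $a\xi$ is $\varphi_a(\omega)=1/(1-\mathrm{i}a\omega)$. A function is called absolutely continuous (AC) if it is so on every bounded interval.

## II. Problem Formulation and Reduction

### A. The Quadratic Form

**Definition 1.** Let $\mathbf{n}\in\mathbb{C}^N$ have zero-mean, jointly Gaussian real and imaginary parts, with $\mathbb{E}\{\mathbf{n}\mathbf{n}^H\}=\boldsymbol{\Sigma}$ and $\mathbb{E}\{\mathbf{n}\mathbf{n}^T\}=\mathbf{C}$. For a real $\nu>0$, let $s\sim\chi^2(\nu)/\nu$ be independent of $\mathbf{n}$. The distribution of
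$$\mathbf{x}=\boldsymbol{\mu}+s^{-1/2}\mathbf{n} \tag{1}$$
is the complex t-distribution $t_\nu(\boldsymbol{\mu},\boldsymbol{\Sigma},\mathbf{C})$.

**Definition 2.** A real random variable is *unimodal* if, for some $m$, its distribution function is convex on $(-\infty,m)$ and concave on $(m,\infty)$. A density is *unimodal with mode $m$* if it is finite and nondecreasing on $(-\infty,m)$, and finite and nonincreasing on $(m,\infty)$. It may be unbounded near $m$.

Constants and variables with a unimodal density are unimodal. The result to be proved is the following.

**Theorem 1** ([1, Theorem 3]). *Let $\mathbf{x}\sim t_\nu(\boldsymbol{\mu},\boldsymbol{\Sigma},\mathbf{C})$ with $\nu>0$. For every decision variable $\mathbf{w}$ such that $\mathbf{A}(\mathbf{w})$ is Hermitian and $\mathbf{A}(\mathbf{w})\boldsymbol{\mu}=\mathbf{0}$, the quadratic form $\mathbf{x}^H\mathbf{A}(\mathbf{w})\mathbf{x}$ is unimodal.*

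### B. Pairing the Eigenvalues

Fix $\mathbf{w}$ and put $\mathbf{A}=\mathbf{A}(\mathbf{w})$. Write $\mathbf{n}=\mathbf{L}\mathbf{z}$, where $\mathbf{z}$ is a real standard Gaussian vector independent of $s$ and $\mathbf{L}$ is a complex matrix. Since $\mathbf{A}\boldsymbol{\mu}=\mathbf{0}$,
$$\mathbf{x}^H\mathbf{A}\mathbf{x}=y/s,\qquad y=\mathbf{z}^T\mathbf{B}\mathbf{z}, \tag{2}$$
where $\mathbf{B}=\mathrm{Re}(\mathbf{L}^H\mathbf{A}\mathbf{L})$ is real and symmetric. If $\mathbf{B}=\mathbf{0}$, the form is constant, so assume $\mathbf{B}\neq\mathbf{0}$.

List the nonzero eigenvalues of $2\mathbf{B}$ with multiplicity, append one zero if their number is odd, and sort the list as $\lambda_1\le\cdots\le\lambda_{2K}$. Diagonalizing $\mathbf{B}$ gives $y\overset{d}{=}\frac12\sum_{j=1}^{2K}\lambda_jz_j^2$ with independent standard Gaussian $z_j$.

In polar coordinates, $(z_{2j-1},z_{2j})=\sqrt{2\xi_j}\,(\cos\theta_j,\sin\theta_j)$, where the angles are uniform and all the $\xi_j$ and $\theta_j$ are independent. Therefore,
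$$y\overset{d}{=}\sum_{j=1}^K a_j\xi_j,\qquad a_j=\lambda_{2j-1}\cos^2\theta_j+\lambda_{2j}\sin^2\theta_j. \tag{3}$$
Each $a_j$ is nonzero almost surely, because the list contains at most one zero. Moreover, $a_j\in[\lambda_{2j-1},\lambda_{2j}]$, so the random coefficients are separated by constants:
$$a_1\le\lambda_2\le a_2\le\lambda_4\le\cdots\le a_K\le\lambda_{2K}. \tag{4}$$

## III. Unimodal Property of the Quadratic Form

### A. Reduction to One Random Coefficient

**Lemma 1.** *There is an almost surely nonzero random variable $b$, independent of $\xi_1,\ldots,\xi_K$, such that*
$$y\overset{d}{=}b\,\xi_K+\sum_{j=1}^{K-1}\lambda_{2j}\xi_j. \tag{5}$$

*Proof:* Let $a\le c\le a'$ and put $p=(c-a)/(a'-a)\in[0,1]$, with $p=1$ if $a=a'$. Since $1/\varphi_a$ is affine in $a$, we have $1/\varphi_c=p/\varphi_{a'}+(1-p)/\varphi_a$. Multiplying by $\varphi_a\varphi_{a'}\varphi_c$ gives
$$\varphi_a\varphi_{a'}=\varphi_c\,\big(p\,\varphi_a+(1-p)\,\varphi_{a'}\big). \tag{6}$$

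We show by induction on $k$ that
$$\prod_{j=1}^k\mathbb{E}\{\varphi_{a_j}\}=\mathbb{E}\{\varphi_{b_k}\}\prod_{j=1}^{k-1}\varphi_{\lambda_{2j}} \tag{7}$$
for some almost surely nonzero random variable $b_k\le\lambda_{2k}$. For $k=1$, take $b_1=a_1$.

Suppose that (7) holds for some $k<K$, and take $b_k$ independent of $a_{k+1}$. By (4), identity (6) applies to $(a,c,a')=(b_k,\lambda_{2k},a_{k+1})$. Given these values, let $b_{k+1}$ equal $b_k$ with probability $p$ and $a_{k+1}$ otherwise. Then $b_{k+1}\le\lambda_{2k+2}$, and $b_{k+1}\neq0$ almost surely. The expectation of (6) is
$$\mathbb{E}\{\varphi_{b_k}\}\,\mathbb{E}\{\varphi_{a_{k+1}}\}=\varphi_{\lambda_{2k}}\,\mathbb{E}\{\varphi_{b_{k+1}}\},$$
which gives (7) for $k+1$.

For $k=K$, the two sides of (7) are the characteristic functions of the two sides of (5), with $b\overset{d}{=}b_K$. ■

*Remark 1.* Identity (6) has a simple meaning. The sum $a\xi_1+a'\xi_2$ equals $\xi_1+\xi_2$ times an independent uniform point of $[a,a']$. That point is uniform on $[a,c]$ with probability $p$, and uniform on $[c,a']$ otherwise. This is the exponential counterpart of knot insertion for B-splines [11].

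### B. Two Operations That Preserve Unimodality

The next two lemmas use the same test. Let $h$ be an AC density and $\tau$ a real number. Suppose that, almost everywhere,

**(T)** $h'\ge0$ on $(-\infty,\tau)$, and on $(\tau,\infty)$ the derivative $h'$ is a positive function times a nonincreasing function.

Then $h'$ is nonnegative up to some point and nonpositive after it. This point is finite, since a density cannot be nondecreasing on the whole line. Hence $h$ is unimodal.

**Lemma 2.** *Let $v$ have a unimodal density and be independent of $\xi$. For every real $c\neq0$, the sum $v+c\xi$ has an AC unimodal density.*

*Proof:* Multiplication by a nonzero constant of either sign preserves unimodality and absolute continuity, so assume $c=1$. Let $f$ be the density of $v$, with mode $m$. The density of $v+\xi$ is
$$h(t)=e^{-t}\int_{-\infty}^t f(u)e^u\,du.$$
It is AC, and almost everywhere
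$$h'(t)=f(t)-h(t)=e^{-t}D(t),\qquad D(t)=\int_{-\infty}^t\big(f(t)-f(u)\big)e^u\,du. \tag{8}$$
For $t<m$, the integrand is nonnegative. For $m<t_1<t_2$,
$$D(t_2)-D(t_1)=\big(f(t_2)-f(t_1)\big)e^{t_1}+\int_{t_1}^{t_2}\big(f(t_2)-f(u)\big)e^u\,du\le0.$$
Therefore, (T) holds with $\tau=m$. ■

**Lemma 3.** *Let $v$ have an AC unimodal density and be independent of $s\sim\chi^2(\nu)/\nu$, where $\nu>0$. Then $v/s$ has a unimodal density.*

*Proof:* Let $f$ be the density of $v$, with mode $m$. Replacing $v$ by $-v$ if necessary, assume $m\ge0$. Unimodality gives $f\le f(m)$, $\int|f'|\le2f(m)$, and
$$(m-u)f'(u)\ge0\quad\text{for almost every }u. \tag{9}$$

The density of $v/s$ is $h(t)=\mathbb{E}\{sf(ts)\}$. Since
$$\int\mathbb{E}\{s^2|f'(ts)|\}\,dt=\mathbb{E}\{s\}\int|f'(u)|\,du<\infty,$$
Fubini's theorem shows that $h$ is AC, with $h'(t)=\mathbb{E}\{s^2f'(ts)\}$ almost everywhere. For $t<0$, this expectation is nonnegative because $ts<0\le m$.

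For $t>0$, use the density $\kappa r^{\beta-1}e^{-\beta r}$ of $s$, where $\beta=\nu/2$ and $\kappa>0$ is a normalizing constant. The substitution $u=tr$ gives
$$\mathbb{E}\{s^2f'(ts)\}=\kappa\,t^{-\beta-2}e^{-\beta m/t}\int_0^\infty u^{\beta+1}f'(u)\,e^{\beta(m-u)/t}\,du. \tag{10}$$
The integral converges absolutely, because $u^{\beta+1}e^{-\beta u/t}$ is bounded in $u>0$. By (9), for almost every $u$ the integrand is nonincreasing in $t$, and so is the integral. Therefore, (T) holds with $\tau=0$. ■

### C. Proof of the Main Theorem

*Proof of Theorem 1:* If $b$ is almost surely nonzero and independent of $\xi$, then $b\xi$ has the density
$$f(t)=\mathbb{E}\big\{|b|^{-1}e^{-t/b}\,\mathbf{1}\{t/b>0\}\big\}. \tag{11}$$
For each value of $b$, the function inside the expectation is unimodal with mode $0$ and is at most $1/|t|$. Hence $f$ is unimodal with mode $0$.

Now apply Lemma 1, with all variables in (5) taken independent of $s$. If no constant $\lambda_{2j}$ in (5) is nonzero, then $y/s\overset{d}{=}(b/s)\xi_K$, which is unimodal by (11) with $b/s$ in place of $b$. Otherwise, start from $b\xi_K$ and add the nonzero terms $\lambda_{2j}\xi_j$ one at a time. By Lemma 2, $y$ has an AC unimodal density. By Lemma 3 and (2), $\mathbf{x}^H\mathbf{A}\mathbf{x}=y/s$ is unimodal. ■

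The Gaussian and real cases [1, Corollaries 1 and 2] follow without a limiting argument.

**Corollary 1.** *For Hermitian $\mathbf{A}(\mathbf{w})$ with $\mathbf{A}(\mathbf{w})\boldsymbol{\mu}=\mathbf{0}$, the form $\mathbf{x}^H\mathbf{A}(\mathbf{w})\mathbf{x}$ is also unimodal when $\mathbf{x}$ is complex Gaussian, real Gaussian or real t-distributed with location $\boldsymbol{\mu}$.*

*Proof:* For a Gaussian vector, put $s=1$ and omit Lemma 3. For a real vector, take $\mathbf{L}$ and $\boldsymbol{\mu}$ real. ■

## IV. Comparison with Existing Proofs

The representation (2) is the starting point of [1] as well. The arguments differ in the two steps that follow it.

For the numerator, [1] needs the self-decomposability of gamma variables and Yamazato's theorem in its two-sided form. The route through [8] needs the equivalence of the Stieltjes and exponential representations of Nevanlinna-Pick functions [8, Proposition 5.1], followed by the variation diminishing property of Pólya frequency functions. Here, the ordering (4) and the identity (6) produce the factorization explicitly, and (8) finishes the step. Positive, negative and repeated eigenvalues are all handled by the same induction.

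For the denominator, [1] verifies a log-concavity criterion and then applies the characterization in [5]. Here, the single formula (10) suffices, because Lemma 2 has already made the density AC.

The statements of Lemmas 2 and 3 are not new. They are essentially special cases of the theorems of Ibragimov [12] and of Cuculescu and Theodorescu [5], and their proofs are instances of the classical variation diminishing argument [13]. The integrating factor in (8) is also used in [8, Section 4], and an exponential kernel is normalized at the mode, as in (10), in the proof of [7, Lemma 6]. The type of factorization in Lemma 1 is likewise known from [8]–[10]. The contribution of this paper is its elementary derivation by eigenvalue pairing, which leaves only these two easy special cases to be proved.

## V. Conclusions

A Hermitian quadratic form in a t-distributed vector is unimodal whenever its matrix annihilates the location vector. This theorem of [1] has been proved here from polar coordinates, one identity for exponential characteristic functions, and two derivative computations. The unimodality that [1] needs for its safe approximations with a fitted t-distribution can therefore be verified without self-decomposability, complex function theory or the general theory of strong unimodality.
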